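# When normalization matters in spectral clustering: a sharp criterion for homogeneous blockmodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar and Bickel showed that in a two-class stochastic blockmodel, normalizing the adjacency matrix changes the spread of the spectral representation by a constant factor. We compare the two methods in semi-sparse blockmodels whose nodes play symmetric roles, with any number of classes and arbitrarily small absolute eigengaps. We prove matching upper and lower bounds for the largest nodewise error of the unnormalized representation. The rate is an explicit function $S$ of the population eigenvalues, the Salem–Zygmund sum from the theory of random Fourier series. In particular, this representation is uniformly consistent if and only if $S\to0$. With expected degree $d$, the normalized representation has error $O_P(\sqrt{\log n/d})$ whenever $S$ is bounded, and it remains consistent while $S=o(d/\log n)$. So normalization never worsens the rate, and it can improve it by a power of $n$.

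## 1. Introduction

Large networks are usually made of groups inside groups. Authors belong to laboratories, laboratories to subfields, and subfields to disciplines. Most edges stay inside the smallest groups, so the coarse structure is carried by very few edges. Spectral clustering looks for this structure in a few leading eigenvectors, either of the adjacency matrix $A$ or of the normalized matrix $\tilde A=D^{-1/2}AD^{-1/2}$, where $D$ is the diagonal matrix of degrees.

Sarkar and Bickel [16] asked which choice is better, and observed that a pair of upper bounds cannot decide this. For two classes with linkage probabilities of one order, they computed the within-class variance of both representations. The ratio is a constant, and it favors normalization by a factor of four when the classes do not communicate. They left open models with more classes or repeated eigenvalues. Their co-authorship experiments, with ten to a hundred clusters, showed a large advantage for normalization.

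In this paper we settle the comparison of rates for homogeneous blockmodels, in which a group of symmetries can carry any node to any other. The two population matrices then have the same eigenvectors, so any difference between the methods comes from their response to noise. We assume nothing about rank, number of classes or latent geometry.

The two methods respond to different features of the population spectrum. The normalized error is controlled by the sum of the inverse eigengaps. The unnormalized error is determined, up to constants, by the tail sums of their *squares*. The consequences appear already with four classes: over a polynomially wide range of parameters, the normalized method makes no mistakes while the unnormalized one misclassifies a quarter of the nodes.

The difficulty is that the eigengap may tend to zero, while $\|A-\mathbb EA\|$ is of order $\sqrt d$. Even the Füredi–Komlós bias of the top eigenvalue [8], which is of order one, may be far larger than the gap. We never compute this bias. We follow the Katz centrality vector $(z-A)^{-1}\mathbf 1$ as $z$ descends toward the spectrum, and symmetry lets us absorb the entire bias into the choice of $z$. For the lower bound, we plant statistically undetectable extra edges around a random node.

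Our results concern the order of the worst nodewise error, in a fixed embedding dimension. They do not give constants, and they do not cover models without symmetry.

## 2. Preliminaries and previous work

**Definition 2.1 (A homogeneous blockmodel).** Let $P$ be a symmetric $n\times n$ matrix with zero diagonal and entries in $[0,1/2]$. Suppose that $P$ is invariant under a transitive group of permutations of the nodes. The entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli$(P_{ij})$ variables, and $A_{ii}=0$.

Classes may have any size, including one. Examples are planted partitions, balanced hierarchies of any depth, and bond percolation on any finite vertex-transitive graph.

Let $d$ be the common row sum of $P$, and let $d_i$ be the degree of node $i$. Put $L=dI-P$ and $L_A=D-A$. The eigenvalues
$$0=g_1\le g_2\le\dots\le g_n\le 2d$$
of $L$ are the gaps between the top eigenvalue of $P$ and the others. By symmetry, every function of $L$ has constant diagonal. The eigenvalues of $A$ are $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$, ordered by value.

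**Assumption 2.2.** Fix an embedding dimension $k\ge1$ and $\kappa\in(0,1)$. We assume $g_{k+1}>0$, $g_k\le(1-\kappa)g_{k+1}$ and $d\ge C_0\log n$.

Here $C_0$ is sufficiently large. Throughout, $C_0$ and the positive constants $c,C$ depend only on $k$ and $\kappa$, and $\asymp$ means equality up to such constants. The gap condition is only relative. For $k=1$ it just says that $P$ is connected.

### 2.1. Quality metrics

Let $\Pi,\hat\Pi,\tilde\Pi$ be the projections onto the top $k$ eigenvectors of $P,A,\tilde A$. Any fixed convention may be used for ties and isolated nodes. The rows of $\sqrt n\,\hat\Pi$ are an isometric copy of the usual spectral representation, scaled by $\sqrt n$. Each row of $\sqrt n\,\Pi$ has length $\sqrt k$. Writing $\|\cdot\|_{2,\infty}$ for the largest Euclidean row norm, we define
$$\operatorname{err}(A)=\sqrt n\,\|\hat\Pi-\Pi\|_{2,\infty},\qquad \operatorname{err}(\tilde A)=\sqrt n\,\|\tilde\Pi-\Pi\|_{2,\infty}.$$

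For $x>0$ put
$$T_j(x)=\frac dn\sum_{l=j}^n\frac1{(x+g_l)^2},\qquad S(x)=\sum_{j=1}^n\frac{\sqrt{T_j(x)}}{j\sqrt{\log(j+1)}},$$
$$G(x)=\frac1n\sum_{l=1}^n\frac1{x+g_l},\qquad B(x)=T_1(x),\qquad N(x)=\sum_{l=1}^n\Big(\frac{x}{x+g_l}\Big)^2=\frac{nx^2B(x)}d .$$
Our results are stated in terms of $S_*=S(g_{k+1})$ and $G_*=G(g_{k+1})$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{L^p}$ for the norm of a random variable, and $|\xi|_p=(n^{-1}\sum_i|\xi_i|^p)^{1/p}$ for a vector $\xi$. The coordinate vectors are $e_i$.

Section 3 states the results. Section 4 collects the tools shared by the two methods, which are analyzed in Sections 5 and 6.

### 2.2. Relation to previous work

The comparison in [16] was refined by central limit theorems and Chernoff information in [19, 5], and extended to other powers of the degree in [14]. These papers treat models of fixed rank, where the methods differ by constants and neither is always better.

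Entrywise eigenvector bounds are given in [1] for adjacency matrices and in [6, 11] for Laplacians. The bounds of [1] need an eigengap larger than $\|A-P\|$. A bias caused by heterogeneous noise is studied in [12]. We know of no general entrywise bound for $A$ that applies when the gap tends to zero, and of no general matching lower bound.

The closest result is [21]. For band random graphs on a ring, it finds a transition at bandwidth $n^{3/5}$ and identifies the limit at the transition. Our criterion recovers this exponent as a special case, though not the limit.

Several ideas are borrowed:

- The sum $S$ comes from Salem and Zygmund's condition for boundedness of random trigonometric series [15]; see also [13].
- We use the Katz vector [10] as a landscape function in the sense of [7].
- Controlling fluctuations through Green's functions is standard in stochastic homogenization [9]. Our Green's function bound uses Stampacchia's truncation [18].
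- Inequality (4.1) is the effective resistance argument of [17].
- The lower bound uses the second moment method for mixtures, as in [2].

We use three published inequalities. For a function $F$ of the graph, let $\partial_{ij}F$ be its change when the pair $ij$ is flipped, and put
$$\Gamma(F)=\sum_{i<j}(P_{ij}+A_{ij})|\partial_{ij}F|^2 .$$

**(I1)** [20] If $X_a$ are independent centered symmetric $n\times n$ matrices with $\|X_a\|\le b$ and $\|\sum\mathbb EX_a^2\|\le v$, then $\mathbb P(\|\sum X_a\|>t)\le2n\exp(-t^2/(2v+2bt/3))$.

**(I2)** [4, Theorem 6.15] For real $F$ and $s$, $\operatorname{Ent}(e^{sF})\le s^2\,\mathbb E[\Gamma(F)e^{sF}]$, where $\operatorname{Ent}Z=\mathbb E Z\log Z-\mathbb EZ\log\mathbb EZ$.

**(I3)** [3, Chapter IV] The trace norm of $XEY$ is at most $\|E\|\sum_ls_l(X)s_l(Y)$, where $s_l$ denotes the singular values in decreasing order.

## 3. Main results

All results are for homogeneous blockmodels under Assumption 2.2.

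**Theorem 3.1 (The unnormalized method).**

(a) If $t\ge1$ and $tS_*\le c$, then with probability at least $1-e^{-t^2}$,
$$\operatorname{err}(A)\le CtS_*\qquad\text{and}\qquad|\hat\lambda_1-\hat\lambda_l-g_l|\le CtS_*(g_{k+1}+g_l)\ \text{ for all } l .$$

(b) With probability at least $c$,
$$\operatorname{err}(A)\ge c\min(S_*,1).$$

**Theorem 3.2 (The normalized method).** If $G_*\log n\le c$, then with probability at least $1-1/n$,
$$\operatorname{err}(\tilde A)\le C\sqrt{G_*\log n}.$$

Lemma 5.1 below shows that $G_*\le(1+S_*)/d$ and $S_*\ge c\sqrt{\log n/d}$. This gives the comparison.

**Corollary 3.3.** Consider a sequence of models with $k,\kappa$ fixed and $d/\log n\to\infty$.

1. $\operatorname{err}(A)\to0$ in probability if and only if $S_*\to0$.
2. If $S_*=O(1)$, then $\operatorname{err}(\tilde A)=O_P(\sqrt{\log n/d})$, and this rate is $O(S_*)$.
3. $\operatorname{err}(\tilde A)\to0$ in probability whenever $S_*=o(d/\log n)$.

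**Remark.** Linearizing the leading eigenvector of $A$ gives a random series in the eigenvectors of $L$, with coefficients of size about $\sqrt{d/n}/g_l$. This explains the form of $S$. Theorem 3.1 shows that this series predicts the true error even when the gap is much smaller than the second-order shift of the eigenvalues.

### 3.1. Special cases

**Nested classes.** Take $k=2$ and two communities, each made of $K\ge2$ classes of size $m\ge2$. Let the linkage probability be $\alpha$ inside a class, $\gamma\le\alpha$ between classes of one community, and $\gamma/2$ between communities. Then
$$g_2=Km\gamma,\qquad g_3=\dots=g_{2K}=\tfrac32Km\gamma,\qquad g_l=d+\alpha\quad(l>2K).$$
A class has expected total degree $md$, and on the order of $\mathrm{out}=Km^2\gamma$ edges leave it. Substitution gives
$$S_*^2\asymp\frac{\log n}d+\frac{md\log K}{\mathrm{out}^2},\qquad G_*\log n\asymp\frac{\log n}d+\frac{\log n}{\mathrm{out}} .$$
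When $d\gg\log n$, the unnormalized method is therefore consistent exactly when $\mathrm{out}\gg\sqrt{md\log K}$. The normalized method needs only $\mathrm{out}\gg\log n$.

**Binary hierarchies.** Place classes of equal size at the leaves of a binary tree, with linkage probabilities that decrease with tree distance. Let $h_a$ be the eigenvalue of $L$, of multiplicity $2^{a-1}$, belonging to the splits at depth $a$. For $k=1$,
$$S_*\asymp\sqrt{\frac{\log n}d}+\sqrt{\frac dn}\sum_a\frac1{\sqrt a}\Big(\sum_{b\ge a}\frac{2^b}{h_b^2}\Big)^{1/2}.$$
So many levels of the hierarchy can contribute at once.

**A ring.** Join nodes within distance $w$ on a cycle with a fixed probability. Then $g_l\asymp d\min(1,l^2w^2/n^2)$ for $l\ge2$. For $k=1$ we get $S_*^2\asymp\log n/w+n^3/w^5$, which gives the exponent $3/5$ of [21].

The loss in the representation can become a loss in classification.

**Proposition 3.4.** In the nested model let $K=2$, $\alpha=1/2$ and $n^{-2}\log n\ll\gamma\ll n^{-1}$. Optimal 2-means on the normalized representation recovers the communities exactly, with probability tending to one. On the unnormalized representation it misclassifies a fraction $1/4+o_P(1)$ of the nodes.

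*Proof.* By Theorem 3.2, all normalized points are within $o_P(1)$ of their community's center. The two centers are at distance 2, which proves the first claim.

Write $A=A_0+A_1$, where $A_0$ holds the edges inside classes. Let $v_1,\dots,v_4$ be the leading eigenvectors of the four blocks of $A_0$. By Theorem 3.1 with $k=1$, their nonzero entries are uniformly $(1+o_P(1))/\sqrt m$. By [8], their eigenvalues have independent nondegenerate Gaussian fluctuations of order one, and all other eigenvalues of $A_0$ are $O_P(\sqrt n)$.

Now $\|A_1\|=O_P(\log n)$, by bounding its row sums, and $\|A_1v_a\|^2=O_P(n\gamma+n^2\gamma^2)=o_P(1)$. Hence the top two eigenvectors of $A$ are within $o_P(1)$ of two of the $v_a$, up to sign.

In mean square, the four classes are thus mapped to $(2,0),(0,2),(0,0),(0,0)$. Separating one of the first two classes from the other three costs $8m/3$. Separating the first two from the last two costs $4m$. So the optimum isolates one class, up to $o_P(n)$ nodes. ∎

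## 4. Tools common to both methods

In Sections 4 and 5, $\mu$ is any number in $[g_{k+1},2d]$, and $S=S(\mu)$, $G=G(\mu)$. The upper bounds use $\mu=g_{k+1}$. We fix a sufficiently small $\varepsilon=\varepsilon(\kappa)\le1/10$.

Let $\mathcal E(\eta)$ be the event that
$$|f^T(L_A-L)f|\le\eta\,f^T(\mu+L)f\quad\text{for all }f .$$
Taking $f=e_i$ shows that $|d_i-d|\le3\eta d$ on this event.

The matrix $(\mu+L)^{-1}$ is entrywise nonnegative with diagonal $G$. Hence $(e_i-e_j)^T(\mu+L)^{-1}(e_i-e_j)\le2G$. Apply (I1), with $b=v=2G$, to the edge terms of $(\mu+L)^{-1/2}(L_A-L)(\mu+L)^{-1/2}$. This gives
$$\mathbb P(\mathcal E(\eta)^c)\le2n\,e^{-\eta^2/(6G)},\qquad\eta\le1.\tag{4.1}$$

We will be able to bound the sensitivity of a vector only while the vector itself is bounded. The next lemma gives concentration in that situation. Where a vector is undefined, we set its norm to $\infty$.

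**Lemma 4.1.** Let $G\log n\le c$ and $v\ge G$. Let $W=W(A)$ have at most $2n$ complex coordinates. Suppose that whenever $A\in\mathcal E(2\varepsilon)$ and $\|W\|_\infty\le4$,
$$\max_{i<j}\|\partial_{ij}W\|_\infty\le1/\log(2n),\qquad\max_r\Gamma(W_r)\le v .$$
Then there is a symmetric function $\chi\in[0,1]$ of the $|W_r|$, equal to 1 if $\|W\|_\infty\le1$ and to 0 if $\|W\|_\infty\ge3$, such that $F=\chi W$ satisfies
$$\|F_r-\mathbb EF_r\|_{L^p}\le C\sqrt{pv},\qquad2\le p\le1/G .$$

*Proof.* Put $\lambda=\log(2n)$ and $\psi=\lambda^{-1}\log\sum_re^{\lambda|W_r|}$, so that $\|W\|_\infty\le\psi\le\|W\|_\infty+1$. Take $\chi=\min(1,(3-\psi)_+)$.

Let $A\in\mathcal E(\varepsilon)$. Every graph obtained by one flip lies in $\mathcal E(\varepsilon+2G)\subset\mathcal E(2\varepsilon)$. If $\|W(A)\|_\infty>4$, each such graph has $\|W\|_\infty>3$, since otherwise flipping back would contradict the hypothesis. In that case $\Gamma(F_r)=0$.

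If $\|W(A)\|_\infty\le4$, the mean value theorem gives $|\partial_{ij}\psi|\le e^2\sum_r\pi_r|\partial_{ij}W_r|$. Here $\pi_r\propto e^{\lambda|W_r(A)|}$ is a probability vector that does not depend on $ij$. By Jensen's inequality $\Gamma(\psi)\le Cv$, and so $\Gamma(F_r)\le Cv$.

Off $\mathcal E(\varepsilon)$ we have $\Gamma(F_r)\le Cn^2$, because $|F_r|\le3$. Let $Y$ be the real or imaginary part of $F_r$. By (I2) and (4.1), for $|s|\le c/G$,
$$\frac{\operatorname{Ent}(e^{sY})}{\mathbb Ee^{sY}}\le s^2\big(Cv+Cn^3e^{6|s|-\varepsilon^2/(6G)}\big)\le Cvs^2 .$$
The last step uses $v\ge G\ge1/(2n)$. Herbst's argument gives $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{Cvs^2}$ in this range. Taking $s=\pm c\sqrt{p/v}$ gives the moment bound. ∎

Now let $\mu=g_{k+1}$ and $y\in[\mu/2,2\mu]$. Let $\mathcal C_y$ be the circle in the complex plane with diameter $[-y,(g_k+g_{k+1})/2]$. On this circle,
$$|\omega|\le2\mu,\qquad|g_l-\omega|\ge c(\mu+g_l)\quad\text{for all }l.\tag{4.2}$$
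Let $\Phi$ be $\sqrt n$ times the $n\times k$ matrix of leading eigenvectors of $P$.

**Lemma 4.2.** Let $\hat R(\omega)$, $\omega\in\mathcal C_y$, be matrices built from $A$ by a rule that commutes with relabeling the nodes. Put $W(\omega)=\mu\hat R(\omega)\Phi$. Let $\mathbb P(\Omega)\ge0.9$, $\delta\le c$, $p\ge2$, $\Lambda\ge1$ and $\Lambda e^{-p}\le c$. Assume the following.

(i) On $\Omega$, for all $\omega\in\mathcal C_y$,
$$\|\hat R(\omega)-(L-\omega)^{-1}\|\le\delta/\mu,\qquad\|W(-y)\|_{2,\infty}\le4\sqrt k,\qquad\|W'(\omega)\|_{2,\infty}\le\Lambda/\mu .$$

(ii) For each $\omega$ and each deterministic vector $\varphi$, there is a deterministic vector $m$ such that $w=\hat R(\omega)\varphi$ satisfies
$$\big\|\mathbf 1_{\Omega\cap\{\|w\|_\infty\le1\}}\|w-m\|_\infty\big\|_{L^p}\le\delta .$$

Then on $\Omega$, outside an event of probability $C\Lambda e^{-p}$, the matrix $\Pi'=-(2\pi\mathrm i)^{-1}\oint\hat R(\omega)\,d\omega$ satisfies
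$$\|\Pi'-\Pi\|\le C\delta,\qquad\sqrt n\,\|\Pi'\Pi-\Pi\|_{2,\infty}\le C\delta .$$

*Proof.* The first bound follows from (i). For the second, put $W^0=\mu(L-\omega)^{-1}\Phi$. By (4.2) we can fix a constant $K\ge4\sqrt k+1$ with $\|W^0\|_{2,\infty}\le K-2$. Let $\Omega_\omega=\Omega\cap\{\|W(\omega)\|_{2,\infty}\le K\}$. We claim that
$$\mathbb P(\Omega_\omega)\ge3/4\quad\Longrightarrow\quad\big\|\mathbf 1_{\Omega_\omega}\|W-W^0\|_{2,\infty}\big\|_{L^p}\le C\delta.\tag{4.3}$$

Applying (ii) to the columns of $W/K$ gives this bound with some deterministic $\bar W$ in place of $W^0$. So $\|W-\bar W\|_{2,\infty}\le C\delta$ on a subset of $\Omega$ of probability greater than $1/2$.

Let $\rho_r$ and $\bar\rho_r$ be the norms of row $r$ of $W-W^0$ and of $\bar W-W^0$. By homogeneity all $\rho_r$ have the same law. A common median is then within $C\delta$ of every $\bar\rho_r$. By (i), $\min_r\rho_r\le C\delta$ on $\Omega$, so some $\bar\rho_r$ is at most $C\delta$. Hence all of them are, which proves (4.3).

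By (4.3) and Markov's inequality, the part of $\Omega_\omega$ where $\|W(\omega)\|_{2,\infty}>K-1$ has probability at most $e^{-p}$. Start at $-y$ and go around the circle in at most $C\Lambda$ steps of arc length $\mu/\Lambda$. The bound $K-1$ at one point gives the bound $K$ up to the next.

By induction, outside probability $C\Lambda e^{-p}$, we have $\|W\|_{2,\infty}\le K$ on the whole circle. So (4.3) applies at every $\omega$. Integrate it over the circle, and apply Minkowski's and Markov's inequalities. ∎

We will finish both upper bounds with the following fact. If $\Pi_1$ is an orthogonal projection and $Z$ is any matrix, then $\Pi_1-\Pi=(\Pi_1Z-\Pi)+\Pi_1(\Pi_1-Z)$. Since $\|\Pi\|_{2,\infty}=\sqrt{k/n}$, it follows for $\delta\le1/2$ that
$$\|\Pi_1-Z\|\le\delta,\quad\sqrt n\|\Pi_1Z-\Pi\|_{2,\infty}\le\delta\quad\Longrightarrow\quad\sqrt n\|\Pi_1-\Pi\|_{2,\infty}\le C\delta.\tag{4.4}$$

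## 5. Analysis of the unnormalized method

### 5.1. Scales

Let $x_s=2^s\mu$ for $0\le s\le s^*$, where $x_{s^*}\in[2d,4d)$. We select $\mu_0<\dots<\mu_J$ among these numbers. Put $\mu_0=\mu$. Let $\mu_{\nu+1}$ be the first $x_s>\mu_\nu$ with $N(x_s)\ge N(\mu_\nu)^2$, or $x_{s^*}$ if there is none. Stop when $\mu_J=x_{s^*}$. Write
$$N_\nu=N(\mu_\nu),\qquad B_\nu=B(\mu_\nu),\qquad q_\nu=\log N_\nu .$$

Since $g_2\le\mu$ and $N(2x)\le4N(x)$, we have
$$N_0\ge5/4,\qquad n/4\le N_J\le n,\qquad N_{\nu+1}\le4N_\nu^2 .$$
The $q_\nu$ increase, and they at least double at every step but the last. Hence $\sum_{\nu'\le\nu}\sqrt{q_{\nu'}}\le C\sqrt{q_\nu}$.

**Lemma 5.1.** We have $S\asymp\sum_{\nu=0}^J\sqrt{q_\nu B_\nu}$. Moreover,
$$S\ge c\sqrt{\log n/d},\qquad S\ge\sqrt{B_0},\qquad G\le(1+S)/d .$$

*Proof.* The weights in the definition of $S$, summed over $j\le y$, are of order $\sqrt{\log(y+1)}$.

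If $j>4N_\nu$, then $g_j>\mu_\nu$, so $T_j(\mu)\le4B_\nu$. Splitting the sum at the points $4N_\nu$ gives the upper bound on $S$.

If $j\le N_\nu/2+1$, then $T_j(\mu)\ge T_j(\mu_\nu)\ge B_\nu/2$. With $B_{J+1}=0$, summation by parts gives
$$S\ge c\sum_\nu\big(\sqrt{B_\nu}-\sqrt{B_{\nu+1}}\big)\sqrt{q_\nu}\ge c\sum_\nu\sqrt{q_\nu B_\nu}.$$

The term $\nu=J$ is at least $c\sqrt{\log n/d}$. The term $j=1$ of $S$ is at least $\sqrt{B_0}$.

Finally, $R=(\mu+L)^{-1}$ satisfies $(\mu+d)R=I+PR$. Rows of $P$ have norm at most $\sqrt d$, and rows of $R$ have norm $\sqrt{B_0/d}$. So $dG\le1+\sqrt{B_0}$. ∎

For the rest of this section $S\le1$, and hence $G\le2/d$.

### 5.2. Bounds on the resolvent

An inequality between positive definite matrices does not in general control the row norms of their inverses. For weighted Laplacians compared with $L$, it does.

**Lemma 5.2.** Let $M$ be a nonnegative diagonal matrix plus a Laplacian with nonnegative weights. Suppose $M\succeq(x+L)/4$ for some $x>0$. Then
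$$0\le(M^{-1})_{ri}\le4G(x),\qquad\sum_i(M^{-1})_{ri}^2\le CB(x)/d .$$

*Proof.* Nonnegativity is the maximum principle. The upper bound on the entries follows from $M^{-1}\preceq4(x+L)^{-1}$.

Suppose $f$ is supported on at most $2v$ nodes, and let $l(v)=\lceil n/(4v)\rceil$. The projection onto the eigenvalues of $L$ below $g_{l(v)}$ has constant diagonal, so all its entries are at most $1/(4v)$ in absolute value. Its quadratic form at $f$ is then at most $\|f\|_1^2/(4v)\le\|f\|^2/2$. Therefore
$$f^TMf\ge(x+g_{l(v)})\|f\|^2/8.\tag{5.1}$$

Let $h=M^{-1}e_r$. Let $h_{(1)}\ge h_{(2)}\ge\cdots$ be its ordered entries, with $h_{(t)}=0$ for $t>n$. For $v=1,2,4,\dots$ up to $n$, set
$$a_v=h_{(v)}-h_{(2v)},\qquad f=\min\big((h-h_{(2v)})_+,a_v\big).$$
Then $0\le f\le h$, and $f$ is a nondecreasing 1-Lipschitz function of $h$. So $f^TMf\le f^TMh=f_r\le a_v$. Also $\|f\|^2\ge va_v^2$, and (5.1) gives
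$$a_v\le\frac8{v(x+g_{l(v)})}.$$

We have $\sqrt v\,h_{(v)}=\sum_{j\ge0}2^{-j/2}\sqrt{2^jv}\,a_{2^jv}$. Young's convolution inequality now yields
$$\|h\|^2\le\sum_vvh_{(v)}^2\le C\sum_vva_v^2\le C\sum_v\frac1{v(x+g_{l(v)})^2}\le C\int_0^1\frac{dt}{(x+g_{\lceil nt\rceil})^2}=\frac{CB(x)}d .$$
The last inequality compares the term $v$ with the integral over $(1/(8v),1/(4v)]$. ∎

We measure the flatness of the Katz vector by
$$\Delta(z,y)=\|y(z-A)^{-1}\mathbf 1-\mathbf 1\|_\infty\quad\text{if }z>\hat\lambda_1,$$
and put $\Delta(z,y)=\infty$ otherwise. Since $A$ is entrywise nonnegative,
$$u>0,\quad0<a\le(z-A)u\le b\quad\Longrightarrow\quad z>\hat\lambda_1,\quad u/b\le(z-A)^{-1}\mathbf 1\le u/a.\tag{5.2}$$

**Lemma 5.3.** Let $y\in[\mu/2,5d]$, let $A\in\mathcal E(\eta)$ with $\eta\le2\varepsilon$, and let $\Delta=\Delta(z,y)\le\varepsilon$. Put $R=(z-A)^{-1}$, $R_0=(y+L)^{-1}$ and $U=\operatorname{diag}(yR\mathbf 1)$.

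(a) $R=UM^{-1}U$, where $M$ is as in Lemma 5.2 with $x=y$, and $M$ lies between $(1\pm C(\Delta+\eta))(y+L)$. Hence
$$\|R-R_0\|\le C(\Delta+\eta)/y,\qquad z-\hat\lambda_l=(1+O(\Delta+\eta))(y+g_l).$$

(b) $\|yR\xi\|_\infty\le CN(y)^{1/p}|\xi|_p$ for all $\xi$ and all $p\ge2$.

(c) One flip preserves $z>\hat\lambda_1$. For a fixed vector $\varphi$, the vector $w=R\varphi$ satisfies
$$\|\partial_{ij}w\|_\infty\le CG\|w\|_\infty,\qquad\Gamma(w_r)\le CB(y)\|w\|_\infty^2.\tag{5.3}$$

(d) Let $\mu=g_{k+1}$, $y\le2\mu$ and $\omega\in\mathcal C_y$. Then $\hat R(\omega)=(z-y-\omega-A)^{-1}$ is within $C(\Delta+\eta)/\mu$ of $(L-\omega)^{-1}$. Its rows have norm at most $C\sqrt{B_0/d}$, and (5.3) also holds for $w=\hat R(\omega)\varphi$.

*Proof.* Let $u=yR\mathbf 1$. The matrix $M=U(z-A)U$ equals $yU$ plus the Laplacian with weights $A_{ij}u_iu_j$. It therefore lies between $(1\pm\Delta)^2(y+L_A)$, which gives (a).

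By Lemma 5.2, $0\le R_{ri}\le CG$. Each row of $yR$ has $\ell^1$ norm at most 2 and squared $\ell^2$ norm at most $CN(y)/n$. Interpolation and Hölder's inequality give (b).

A flip changes $A$ by $Z=\pm(e_ie_j^T+e_je_i^T)$, and $RZ$ has absolute row sums at most $CG\le1/2$. The new vector is $w^+=(I-RZ)^{-1}w=w+RZw^+$. Hence
$$|\partial_{ij}w_r|\le2\|w\|_\infty(|R_{ri}|+|R_{rj}|).$$
Since $\sum_j(P_{ij}+A_{ij})\le3d$, this gives (5.3). It also shows that $u$ stays positive, so (5.2) completes (c).

For (d), write $\hat R(\omega)=R\,(I-(y+\omega)R)^{-1}$. By (4.2) and (a), the second factor has norm at most $C$. It is within $C(\Delta+\eta)$ of the same expression in $R_0$, and it commutes with $R^{1/2}$. So the entries of $\hat R$ are at most $C\max_rR_{rr}$ in modulus, and its row norms are at most $C$ times those of $R$. The proof of (5.3) applies unchanged. ∎

### 5.3. The Katz vector stays flat

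The next proposition is the main step. Let $\theta\ge C$ satisfy $\theta S^2\le c$, and put $p_\nu=\theta q_\nu$. By Lemma 5.1, $2\le p_\nu\le1/G$. Also $B(y)\ge c/d\ge cG$ for $y\le5d$. So Lemma 4.1 may be used with $v=CB(y)$ and $p=p_\nu$.

**Proposition 5.4.** There are deterministic pairs $(z_s,y_s)$, $0\le s\le s^*$, with
$$0.9\le y_s/x_s\le1.1,\qquad0<z_{s'}-z_s\le3x_{s'}\quad(s<s'),$$
and an event $\Omega$ of probability at least $1-CN_0^{1-\theta}$, on which
$$A\in\mathcal E(C\sqrt\theta S),\qquad\Delta(z_s,y_s)\le C\sqrt\theta S\quad\text{for all }s .$$

*Proof.* Put $\delta_\nu=C_1\sum_{\nu'\ge\nu}\sqrt{p_{\nu'}B_{\nu'}}$, with $C_1$ large. By Lemma 5.1, $\delta_0\le C\sqrt\theta S$, and we may assume $\delta_0\le\varepsilon/16$. By downward induction on $s$, we construct decreasing events $\Omega_s$ on which $\Delta(z_s,y_s)\le\delta_\nu$. Here $\nu$ is the largest index with $\mu_\nu\le x_s$.

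*The first scale.* Take $y_{s^*}=x_{s^*}$ and $z_{s^*}=d+x_{s^*}$. Let $\Omega_{s^*}=\mathcal E(\eta)$ with $\eta=4\sqrt{\theta\log n/d}$. By (4.1), it fails with probability at most $2n^{1-\theta}$. On it, (5.2) with $u=\mathbf 1$ gives $\Delta\le2\eta\le\delta_J$.

*A crude step.* Put $z_s=z_{s+1}-y_{s+1}+x_s$. The stated bound on $z_{s'}-z_s$ follows by summing these increments. The vector $\bar u=y_{s+1}(z_{s+1}-A)^{-1}\mathbf 1$ satisfies
$$(z_s-A)\bar u=x_s\mathbf 1-(y_{s+1}-x_s)(\bar u-\mathbf 1).$$
By (5.2), $\Delta(z_s,x_s)\le4\delta_0$ on $\Omega_{s+1}$.

*Recovering the lost factor.* Let $u=x_s(z_s-A)^{-1}\mathbf 1$, regarded as undefined if $z_s\le\hat\lambda_1$. By Lemma 5.3(c), Lemma 4.1 applies to $W=4(u-\mathbf 1)/\varepsilon$. By homogeneity, $\mathbb EF_r$ does not depend on $r$. So on $\Omega_{s+1}$,
$$u=m\mathbf 1+\xi,$$
where $m$ is a deterministic scalar, and $\xi=\varepsilon(F-\mathbb EF)/4$ satisfies $\|\xi_r\|_{L^{p_\nu}}\le C\sqrt{p_\nu B(x_s)}$.

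Let $(z',y')$ be the pair already built at $\mu_{\nu+1}$. Put $R'=(z'-A)^{-1}$ and $u'=y'R'\mathbf 1$. The resolvent identity gives
$$u=a\,u'+(z'-z_s)R'\xi,\qquad a=\frac{x_s+(z'-z_s)m}{y'} .$$
The number $a$ is deterministic. By Lemma 5.3(b), and since $N_{\nu+1}^{1/p_\nu}\le C$, the last term has sup norm at most $C|\xi|_{p_\nu}$.

Let $\Omega_s=\Omega_{s+1}\cap\{|\xi|_{p_\nu}\le C'\sqrt{p_\nu B_\nu}\}$, with $C'$ large. By Markov's inequality, this removes probability at most
$$e^{-p_\nu}\frac{B(x_s)}{B_\nu}\le N_\nu^{1-\theta}\frac{\mu_\nu^2}{x_s^2},$$
where we used $N(x_s)\le N_\nu^2$. These losses sum to at most $CN_0^{1-\theta}$. In particular $\Omega_s$ is nonempty.

Choose $C_1$ so large that $\|u-au'\|_\infty\le(\delta_\nu-\delta_{\nu+1})/2$ on $\Omega_s$. There $u$ and $u'$ are within $4\delta_0$ and $\delta_0$ of $\mathbf 1$, so $|a-1|\le6\delta_0$. Put $y_s=x_s/a$. Then
$$\Delta(z_s,y_s)=\|u/a-\mathbf 1\|_\infty\le\delta_{\nu+1}+\frac{\delta_\nu-\delta_{\nu+1}}{2a}\le\delta_\nu .$$
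This completes the induction. Take $\Omega=\Omega_0$. ∎

### 5.4. Derivation of the upper bound

*Proof of Theorem 3.1(a).* Take $\mu=g_{k+1}$ and $\theta=Ct^2$, and let $\Omega$ be as in Proposition 5.4. The eigenvalue bound follows from Lemma 5.3(a) at $(z_0,y_0)$. For the eigenvectors we apply Lemma 4.2 with
$$y=y_0,\quad\hat R(\omega)=(z_0-y_0-\omega-A)^{-1},\quad p=p_0,\quad\delta=C\sqrt\theta S,\quad\Lambda=C\sqrt{N_0}.$$
Condition (i) follows from Lemma 5.3. In particular, $W'=\mu\hat R^2\Phi$ has row norms at most $C\sqrt{nB_0/d}=C\sqrt{N_0}/\mu$.

To check (ii), we move a vector back up through the scales. For $0\le\nu\le J$, let $\zeta_\nu$ and $u_\nu$ be the values of $z_s$ and $y_s(z_s-A)^{-1}\mathbf 1$ at $x_s=\mu_\nu$. Put $\zeta_{-1}=z_0-y_0-\omega$. Let $u_{-1},p_{-1},B_{-1}$ equal $u_0,p_0,B_0$.

Start with $\varphi_{-1}=\varphi$. Given a deterministic $\varphi_\nu$, put $w_\nu=(\zeta_\nu-A)^{-1}\varphi_\nu$. By Lemma 5.3(c,d), Lemma 4.1 applies to the stacked vector $(4(u_\nu-\mathbf 1)/\varepsilon,\ w_\nu/2)$. It gives a deterministic $m_\nu$ with $\|m_\nu\|_\infty\le6$, and a random $\xi_\nu$, such that
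$$w_\nu=m_\nu+\xi_\nu\ \text{ on }\ \Omega\cap\{\|w_\nu\|_\infty\le2\},\qquad\big\||\xi_\nu|_{p_\nu}\big\|_{L^{p_\nu}}\le C\sqrt{p_\nu B_\nu}.$$

For $\nu<J$ set $\varphi_{\nu+1}=\varphi_\nu+(\zeta_{\nu+1}-\zeta_\nu)m_\nu$. On the same event,
$$w_\nu-w_{\nu+1}=(\zeta_{\nu+1}-\zeta_\nu)(\zeta_{\nu+1}-A)^{-1}\xi_\nu .$$
By Lemma 5.3(b), this has sup norm at most $C|\xi_\nu|_{p_\nu}$. At the last scale, $\|\xi_J\|_\infty\le n^{1/p_J}|\xi_J|_{p_J}\le C|\xi_J|_{p_J}$.

Let $\Xi=C\sum_{\nu=-1}^J|\xi_\nu|_{p_\nu}$. By Lemma 5.1, $\|\Xi\|_{L^{p_0}}\le C\sqrt\theta S$. Work on $\Omega\cap\{\|w_{-1}\|_\infty\le1\}$. If $\Xi\le1$, induction shows that every $\|w_\nu\|_\infty\le2$, and so $\|w_{-1}-m_J\|_\infty\le\Xi$. If $\Xi>1$, then $\|w_{-1}-m_J\|_\infty\le7\le7\Xi$. This proves (ii).

The matrix $\Pi'$ of Lemma 4.2 projects onto the eigenvalues of $z_0-y_0-A$ inside the circle. All eigenvalues of this matrix exceed $-y_0$, and $\Pi'$ has rank $k$ because $\|\Pi'-\Pi\|<1$. So $\Pi'=\hat\Pi$, and (4.4) with $Z=\Pi$ gives $\operatorname{err}(A)\le C\delta$.

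The total failure probability is at most $CN_0^{1-\theta}\le e^{-t^2}$. ∎

### 5.5. Derivation of the lower bound

*Proof of Theorem 3.1(b).* Let $c_1$ be a small constant. The function $S(x)$ is continuous, and $S(2d)\le C\sqrt{\log n/d}\le c_1$ if $C_0$ is large. So we can choose $\mu\in[g_{k+1},2d]$ with
$$S=S(\mu)=\min(S_*,c_1).$$

**Step 1: extra edges that cannot be detected.** The matrices $V_\nu=\sqrt{d/B_\nu}\,(\mu_\nu+L)^{-1}$ are entrywise nonnegative. Their rows have norm one and sum $\sqrt{n/N_\nu}$. For a small absolute constant $c_2$, put
$$V=c_2\sum_{\nu=0}^J\sqrt{dq_\nu}\,V_\nu,\qquad H=I+P/d .$$

Let $X$ be a uniform node, independent of $A$, and let $v=Ve_X$. Then $\|v\|_\infty\le C\sqrt{d\log n}\le d/2$. Form $A'=A+A''$ by independently adding each absent edge $ij$ with probability
$$\frac{P_{ij}(v_i+v_j)}{d(1-P_{ij})}.$$
Given $X$, the edges of $A'$ are independent, with probabilities $P_{ij}(1+(v_i+v_j)/d)$.

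Let $X'$ be an independent copy of $X$. The likelihood ratio of the law of $A'$ to that of $A$ has second moment at most
$$\mathbb E\exp\Big(\frac2d(VHV)_{XX'}\Big)\le\mathbb E\exp\Big(Cc_2^2\sum_\nu q_\nu\rho_\nu\Big),\qquad\rho_\nu=\max_{\nu'\le\nu}\tfrac12(V_\nu HV_{\nu'})_{XX'} .$$
Each term in the maximum lies in $[0,1]$ and has mean $(N_\nu N_{\nu'})^{-1/2}$. So $\mathbb P(\rho_\nu>N_\nu^{-1/4})\le CN_\nu^{-1/4}$.

If $\nu$ is the largest index with $\rho_\nu>N_\nu^{-1/4}$, the exponent is at most $1+q_\nu/8$, for small $c_2$. If there is no such index, it is at most 1. The second moment is therefore at most $C+C\sum_\nu N_\nu^{-1/8}\le C$. By the Cauchy–Schwarz inequality, every set $\mathcal B$ of graphs satisfies
$$\mathbb P(A'\in\mathcal B)\le C\sqrt{\mathbb P(A\in\mathcal B)}.\tag{5.4}$$
Fix $c_3\le0.1$ such that $\mathbb P(A\in\mathcal B)\le c_3$ implies $\mathbb P(A'\in\mathcal B)\le0.1$.

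**Step 2: the size of their effect.** Use Proposition 5.4 with a large constant $\theta$. Let $(z,y)=(z_0,y_0)$, and let $R,R_0,M$ be as in Lemma 5.3.

Put $P^\circ_{ij}=P_{ij}(1-A_{ij})/(1-P_{ij})$, with degree matrix $D^\circ$ and Laplacian $L^\circ$. Its entries have mean $P_{ij}$, and $|P^\circ_{ij}-P_{ij}|\le|A_{ij}-P_{ij}|$. So (4.1) also holds for $L^\circ$. We add the corresponding event, with $\eta=CS$, to $\Omega$. We take $\theta$ large enough that $\mathbb P(\Omega^c)\le c_3/2$.

The matrix $R_0V$ is a positive decreasing function of $L$. Let $a_1\ge\dots\ge a_n$ be its eigenvalues, and put
$$\tau=\frac1n\sum_la_l,\qquad\tau^\perp=\frac1n\sum_{l>k}\Big(2-\frac{g_l}d\Big)a_l=\big((I-\Pi)R_0HV\big)_{XX}.$$
Since $R_0\succeq\frac12(\mu_\nu+L)^{-1}$ for every $\nu$, we have $\tau\ge c\sum_\nu\sqrt{q_\nu B_\nu}$. Since $g_{k+1}\le\mu$, we have $a_{k+1}\ge a_1/6$. The $g_l$ have mean $d$, so at least $n/3$ of them are at most $3d/2$. These facts give
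$$\tau^\perp\ge c\tau,\qquad\tau\ge cS,\qquad\|v\|_1=\|V\|=ya_1\le2n\mu\tau.\tag{5.5}$$

Let $b=A''\mathbf 1$ be the vector of added degrees, and put $\beta=\|b\|_1/(n\mu)$. Then $\mathbb E\beta\le C\tau$. We claim that for $A\in\Omega$,
$$\mathbb E\Big[\big|(M^{-1}b)_X-(R_0HV)_{XX}\big|+\big|(\Pi Rb)_X-(\Pi R_0HV)_{XX}\big|\ \Big|\ A\Big]\le C\sqrt S\,\tau.\tag{5.6}$$

Given $A$ and $X$, the mean of $b$ is $H^\circ v$, where $H^\circ=(2D^\circ-L^\circ)/d$. The rows of $M^{-1}$ and of $\Pi R$ have squared norm at most $CB_0/d$. So $(M^{-1}b)_X$ and $(\Pi Rb)_X$ have conditional variances at most $C\|v\|_\infty B_0/d\le CS^3$. It remains to compare the conditional means.

The matrix $\Pi(RH^\circ-R_0H)V$ has rank at most $k$ and norm at most $CS\|V\|/\mu$. Its mean absolute diagonal entry is at most its trace norm divided by $n$, and hence at most $CS\tau$.

For the other term, write
$$(M^{-1}H^\circ-R_0H)V=\frac2dM^{-1}(D^\circ-dI)V+\Big[(M^{-1}-R_0)H-\frac1dM^{-1}(L^\circ-L)\Big]V .$$
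Both $M^{-1}$ and $V$ are entrywise nonnegative. So the first matrix on the right has mean absolute diagonal entry at most $CS\operatorname{tr}(M^{-1}V)/n\le CS\tau$.

The bracket equals $R_0^{1/2}ER_0^{1/2}$ with $\|E\|\le CS$. This follows from the form bounds on $M$ and $L^\circ$, together with $\|R_0^{-1}\|\le Cd$. Both $R_0^{1/2}$ and $R_0^{1/2}V$ are decreasing functions of $L$. By (I3), the second matrix has trace norm at most $CSn\tau$. This proves (5.6).

**Step 3: an accurate embedding leaves no room for this effect.** Suppose that $\delta\le S$ and $\mathbb P(\operatorname{err}(A)>\delta)\le c_3/2$. We will show that $\delta\ge cS$, which proves the theorem.

By (5.4), with probability at least $0.8$ both $A$ and $A'$ lie in $\Omega$ and have error at most $\delta$. Work on this event. Let $\hat\Pi'$ be the top $k$ projection of $A'$, and put $u=\hat\Pi\mathbf 1$ and $u'=\hat\Pi'\mathbf 1$. Since $\Pi\mathbf 1=\mathbf 1$, both are within $\delta$ of $\mathbf 1$ in sup norm. We have
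$$(z-A)(u'-u)=A''u'+\sigma,\qquad\sigma=(z-A')u'-(z-A)u .$$

The two terms of $\sigma$ lie in the ranges of $\hat\Pi'$ and $\hat\Pi$. By Lemma 5.3(a), their norms are at most $C\mu\sqrt n$. Hence $\|\sigma-\Pi\sigma\|_\infty\le C\delta\mu$. The matrix $R$ is nonnegative with row sums at most $C/\mu$, so $f=RA''u'$ satisfies
$$\|f+R\Pi\sigma\|_\infty\le C\delta.\tag{5.7}$$

Apply $\Pi$ to (5.7). We have $\Pi R\Pi\succeq c\Pi/\mu$ and $\|\Pi f\|\le\sqrt{k/n}\,\|f\|_1\le C\beta\sqrt n$. Therefore $\|\Pi\sigma\|\le C\mu\sqrt n(\delta+\beta)$.

Next apply $I-\Pi$, whose absolute row sums are at most $k+1$. This gives
$$|((I-\Pi)f)_X|\le C\delta+C\mu\sqrt n\,(\delta+\beta)\,\|e_X^T(I-\Pi)R\Pi\|.\tag{5.8}$$
The matrix $(I-\Pi)R\Pi=(I-\Pi)(R-R_0)\Pi$ has rank at most $k$ and norm at most $CS/\mu$. It is independent of $X$. So, given $A\in\Omega$, the last norm in (5.8) has mean at most $CS/(\mu\sqrt n)$.

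By Markov's inequality, there is an outcome in our event for which this norm, $\beta$, and the quantity in (5.6) are each at most ten times the bound on their mean. For that outcome, (5.8) is at most $C\delta+CS\tau$.

On the other hand, nonnegativity gives $f_X=(1+O(S))(M^{-1}b)_X$. Also $|(\Pi f)_X-(\Pi Rb)_X|\le C\delta\beta$. Hence
$$((I-\Pi)f)_X=\tau^\perp+O(\sqrt S\,\tau).$$
For small $c_1$, (5.5) now gives $\delta\ge c\tau\ge cS$. ∎

## 6. Analysis of the normalized method

In (5.3), an edge acts through the *sum* of two resolvent entries, which leads to $B$. After normalization it acts mainly through their *difference*, which leads to $G$.

*Proof of Theorem 3.2.* Take $y=\mu=g_{k+1}$ and $\mathcal D=D/d$. Put
$$\hat R(\omega)=(L_A-\omega\mathcal D)^{-1},\qquad R_0=(\mu+L)^{-1}.$$
On $\mathcal E(\eta)$ with $\eta\le2\varepsilon$,
$$\big\|R_0^{1/2}\big[(L_A-\omega\mathcal D)-(L-\omega)\big]R_0^{1/2}\big\|\le C\eta .$$
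By (4.2), $\hat R=R_0^{1/2}ER_0^{1/2}$ with $\|E\|\le C$, and $\|\hat R-(L-\omega)^{-1}\|\le C\eta/\mu$. In particular, the entries of $\hat R$ are at most $CG$ in modulus. The vector $f=\hat Re_r$, which is also row $r$, satisfies $f^*(\mu+L)f\le CG$.

A flip changes $L_A-\omega\mathcal D$ by
$$\pm\Big[(e_i-e_j)(e_i-e_j)^T-\frac\omega d(e_ie_i^T+e_je_j^T)\Big].$$
Arguing as in Lemma 5.3(c), we find that $w=\hat R\varphi$ satisfies
$$|\partial_{ij}w_r|\le C\|w\|_\infty\Big(|f_i-f_j|+\frac\mu d(|f_i|+|f_j|)\Big)\le CG\|w\|_\infty .$$
Since $\mu\le2d$,
$$\Gamma(w_r)\le C\|w\|_\infty^2\Big(f^*(L+L_A)f+\frac{\mu^2}d\|f\|^2\Big)\le CG\|w\|_\infty^2 .$$

Apply Lemma 4.1 with $v=CG$ and $p=3\log n$. Taking the maximum over nodes costs a factor $n^{1/p}\le e$. This gives condition (ii) of Lemma 4.2, with $\delta=C\sqrt{G\log n}$.

Take $\Omega=\mathcal E(5\sqrt{G\log n})$, which fails with probability at most $2n^{-3}$. Condition (i) holds with $\Lambda=C\sqrt n$, because $W'=\mu\hat R\mathcal D\hat R\Phi$. The bound at $\omega=-\mu$ follows from the maximum principle for $L_A+\mu\mathcal D$.

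The matrix $d(I-\tilde A)=\mathcal D^{-1/2}L_A\mathcal D^{-1/2}$ is positive semidefinite, with resolvent $\mathcal D^{1/2}\hat R\mathcal D^{1/2}$. So $\mathcal D^{1/2}\Pi'\mathcal D^{1/2}$ projects onto its smallest eigenvalues. This projection is within $C\delta$ of $\Pi$, so it has rank $k$ and equals $\tilde\Pi$.

Finally, put $Z=\mathcal D^{-1/2}\Pi$. Then $\|\tilde\Pi-Z\|\le C\delta$. By Lemma 4.2, $\tilde\Pi Z=\mathcal D^{1/2}\Pi'\Pi$ is within $C\delta/\sqrt n$ of $\Pi$ in $\|\cdot\|_{2,\infty}$. Now (4.4) completes the proof. ∎

## 7. Summary and discussion

For homogeneous blockmodels, the population eigenvalues alone determine the order of the nodewise error of the unnormalized spectral representation, up to the point where it becomes inconsistent. Throughout that range, the normalized representation keeps the rate $\sqrt{\log n/d}$ of an Erdős–Rényi graph.

The constant factors of [16] correspond to the case where $g_{k+1}$ is comparable to the degree, so that $S_*\asymp\sqrt{\log n/d}$. When communities contain weakly linked groups of their own, the gain from normalization can be as large as $\sqrt{d/\log n}$.

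Three questions remain. First, our constants depend on $k$ and $\kappa$, so the results do not describe growing embedding dimension or the neighborhood of the detection threshold. Second, a large nodewise error does not by itself imply misclassification, and Proposition 3.4 proves that implication only in one family. Third, without symmetry the means in Proposition 5.4 vary from node to node and cannot be absorbed into $z$. A general criterion will have to account for this bias as well as for $S$.
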